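# Trained Networks Are Almost Linear up to a Radial Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The MALT attack of Melamed, Yehudai and Shamir is supported by a theorem on two-layer networks trained on data in a linear subspace. It states that these networks are almost linear in the orthogonal directions, up to distance $o(\sqrt d)$. We show that the theorem fails for wide networks, and replace it with a stronger structural result: off the subspace, the network is a linear function plus a function of the *norm* of the perturbation, up to a small error. For two layers the error has optimal order. We extend the decomposition to any depth, with all layers trained and with smooth or ReLU activations. We then prove that its error remains small for smooth deep networks trained for a constant time in the feature learning regime. When the width is proportional to $d$, this gives almost linearity in every direction with no subspace assumption, and shows that MALT chooses an asymptotically optimal target.

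## 1 Introduction

Small perturbations of the input can change the prediction of a neural network (Szegedy et al., 2014). One explanation is that networks are nearly linear over the distances that such perturbations travel (Goodfellow et al., 2015). Bubeck et al. (2021) proved this for random two-layer networks at the *mesoscopic* scale, where inputs have norm $\sqrt d$ and perturbations have norm $o(\sqrt d)$. Bartlett et al. (2021) treated deep random networks and asked whether the property survives training.

Melamed et al. (2024) gave an answer for smooth two-layer networks of width $m$ whose first layer is trained on data in an $\ell$-dimensional subspace $P$. Their Theorem 4.1 bounds the change of the gradient within $P^\perp$, over a distance $R$, by

$$20LR\left(\sqrt{\frac{\log(m/\delta)}{d-\ell}}+\frac{\log(1/\delta)}{m}\right),\tag{1}$$

where $L$ is the smoothness of the activation and $\delta$ is the failure probability. Their Corollary 4.3 asserts almost linearity whenever $d-\ell=\Omega(d)$ and $m=\Omega(d)$. They leave deeper networks open.

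In this paper we first find the correct form of this theorem. Training can create a radial term, which makes both statements false for wide networks. Once this term is subtracted, the gradient changes by $O(LR/\sqrt d)$ for all widths $d\le m\le e^d$. This bound has no logarithmic factor and is optimal (Section 3).

We then prove a decomposition of the same kind at any depth, for training of any length. Its error is expressed through a modulus of the trained network. We show that this modulus is small after gradient descent with feature learning step sizes, either for a bounded number of steps or for any number of steps of small constant total size. At widths $m=\Theta(d)$, the latter case gives the conclusion of Melamed et al. (2024) for deep multi-class networks, with all layers trained, for arbitrary data and in all directions (Section 4).

## 2 Related Works

**Random networks.** Adversarial examples in random networks were established by Daniely and Schacham (2020), Bubeck et al. (2021), Bartlett et al. (2021) and Daniely and Mehalel (2026). Montanari and Wu (2022) allow arbitrary widths, and prove linearity along the gradient direction. Wang et al. (2022) treat two-layer networks that stay near their initialization.

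**Data on a subspace.** Melamed et al. (2023) observed that the first-layer weights orthogonal to the data keep their initial values, and deduced that the gradient is large. Rabinovich and Weiss (2026) extend this to any architecture with a linear first layer. Their attack assumes a gradient lower bound on a neighborhood of the input, and they do not bound the variation of the gradient. We start from the same observation.

**Techniques.** Lemma C.1 adapts an argument of Schechtman (1989) from unit vectors to orthonormal pairs. We count ReLU regions as in Raghu et al. (2017), decompose gradient differences by layers as in Bartlett et al. (2021), and use Gaussian conditioning as in Montanari and Wu (2022). Our neuron deletion argument is a form of the leave-one-out method (El Karoui et al., 2013).

We also use the feature learning limit of Yang and Hu (2021), written with response kernels as in Bordelon and Pehlevan (2022). We bound these kernels in the spirit of Celentano et al. (2021). Sub-Weibull tails for the limit at a fixed number of steps appear in arXiv:2612.28452. Our argument needs tails that are uniform in the number of steps.

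## 3 Two-Layer Networks Are Linear Plus Radial

Matrix norms are spectral unless marked otherwise. The positive constants $C,c$ may change from line to line. In this section and in Section 4.1 they are absolute.

**Model.** Let $f(x)=\sum_{i=1}^m u_i\sigma(w_i^\top x)$, where $\sigma'$ is $L$-Lipschitz. The $u_i=\pm1/\sqrt m$ have independent random signs and stay fixed. The rows $w_i$ of the matrix $W_1$ are initialized independently from $\mathcal N(0,I/d)$. We write $f(x)=F(W_1x)$.

**Data.** The training inputs lie in a subspace $P\subset\mathbb R^d$ of codimension $n=d-\ell\ge1$. We denote the projection on $P^\perp$ by $\Pi$, and the projection on $P^\perp\cap v^\perp$ by $\Pi_v$.

**Loss and training.** By *subspace training* we mean any algorithm that reads and changes $W_1$ only through its restriction to $P$. This includes GD and SGD without weight decay, with any loss and any number of steps. The restriction $G$ of $W_1$ to $P^\perp$ then remains Gaussian, and is independent of all the other trained weights. Conditionally on those weights, for $x\in P$,

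$$\|\Pi\nabla f(x)\|^2\sim\|\nabla F(W_1x)\|^2\,\chi_n^2/d.\tag{2}$$

**Mesoscopic local linearity.** Fix $x\in P$, and for $v\in P^\perp$ let

$$D(v)=\Pi\big(\nabla f(x+v)-\nabla f(x)\big).$$

The network is almost linear off $P$ if $\|D(v)\|=o(\|\Pi\nabla f(x)\|)$ whenever $\|v\|=o(\sqrt d)$.

**Theorem 3.1.** *Let $x\in P$, $R>0$, $\delta\in(0,1)$ and $q=n+\log(2m/\delta)$. After subspace training, define*

$$\kappa(r)=\frac1d\sum_{i=1}^m u_i\,\mathbb E_{g\sim\mathcal N(0,1)}\,\sigma''\!\left(w_i^\top x+\frac{rg}{\sqrt d}\right).$$

*With probability at least $1-\delta$, every $v\in P^\perp$ with $\|v\|\le R$ satisfies*

$$\big\|D(v)-\kappa(\|v\|)\,v\big\|\le CLR\left(\frac{\sqrt q}{d}+\frac{q}{d\sqrt m}\right).$$

*On the same event, $\|D(v)\|\le CLR\,(m+q)/(d\sqrt m)$ for all base points $x$ simultaneously.*

The proofs for this section are in Appendix A. Suppose that $\sigma'$ is bounded below by a positive constant, $n=\Omega(d)$ and $m=\Theta(d)$. Then the last bound and Eq. (2) give almost linearity throughout the range $R=o(\sqrt d)$. For wider networks the radial term cannot be dropped.

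**Theorem 3.2.** *Let $\sigma$ be the smoothed Leaky ReLU with $\sigma(0)=0$ whose derivative is $1/2$ on $(-\infty,-2]$, is $1$ on $[-1,\infty)$, and is linear in between. Let $P=\mathrm{span}(e_1)$ and $x=\sqrt d\,e_1$. For $x_1=\sqrt{d/m}\,e_1$, run GD on the loss $\frac12(f(x_1)-1)^2$ with step size $\eta m/d$, where $0<\eta\le1$.*

*Let $m\ge Cd$, $0<R\le\sqrt d$ and $T\ge1/\eta$. With probability at least $1-Ce^{-cd}$ the loss decays geometrically, and after $T$ steps:*

1. *$\frac14\le\|\Pi\nabla f(x)\|\le2$, while $\|D(v)\|\ge cR\sqrt m/d$ for every $v\in P^\perp$ of norm $R$.*
2. *$\|\Pi_vD(v)\|\ge cR/\sqrt d$ for some $v\in P^\perp$ of norm $R$.*

The first item contradicts Eq. (1) when $m/\log m\gg d$. It also shows that, whenever $m/d\to\infty$, almost linearity fails at $R=d/\sqrt m=o(\sqrt d)$. The proof of Eq. (1) applies Bernstein's inequality to summands that are independent and centered at initialization. They lose these properties in training, because $w_i^\top x$ becomes correlated with $u_i$.

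The second item shows that for $d\lesssim m\le e^d$ the error $R/\sqrt d$ in Theorem 3.1 is optimal, whichever radial term is subtracted.

## 4 Mesoscopic Almost Linearity in Deep Networks

**Model.** The network now has $K$ hidden layers of width $m$ and $k$ outputs:

$$z_1=W_1x,\qquad h_j=\sigma(z_j),\qquad z_{j+1}=W_{j+1}h_j,\qquad N(x)=z_{K+1}.$$

The first layer is initialized as before. We study $f=\langle a,N\rangle$ for a fixed unit vector $a\in\mathbb R^k$, for example a normalized difference of two logits. The backward pass is

$$b_{K+1}=a,\qquad p_j=W_{j+1}^\top b_{j+1},\qquad b_j=\sigma'(z_j)\odot p_j,$$

where $\odot$ is the entrywise product. Thus $f(x)=F(W_1x)$ with $\nabla F(z_1)=b_1$.

The activation is either smooth or ReLU. *Smooth* means that $\sigma$ is non-constant, $|\sigma(0)|\le1$, $|\sigma'|\le1$, and $\sigma'$ is $L$-Lipschitz with $L\ge1$. For ReLU we put $L=1$ and define gradients by the backward pass with $\sigma'(0)=0$.

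All proofs for this section are in Appendix B.

### 4.1 Arbitrary training on a subspace

Let $M=\max(m,d)$ and $B=\max(1,\|W_2\|,\dots,\|W_{K+1}\|)$. Define the *modulus* of the trained network by

$$\varepsilon_x(s)=\sup_{\|h\|\le s\sqrt m}\|\nabla F(z_1+h)-\nabla F(z_1)\|.$$

For smooth activations it is controlled by one backward pass at $x$:

$$\varepsilon_x(s)\le Ls\sum_{j=1}^K B^{2j-2}\sqrt m\,\|p_j\|_\infty.\tag{3}$$

In the model of Section 3 this reads $\varepsilon_x(s)\le Ls$.

**Theorem 4.1.** *Suppose that all layers are trained by subspace training. Let $x\in P$, $R>0$, $s=3R/\sqrt{\min(m,d)}$ and $\varepsilon=\varepsilon_x(s)+s$. There is a function $\phi:[0,R]\to\mathbb R$, not depending on $G$, such that with probability at least $1-3e^{-d/2}$, every $v\in P^\perp$ with $0<\|v\|\le R$ satisfies:*

1. $\big|f(x+v)-f(x)-\langle\nabla f(x),v\rangle-\phi(\|v\|)\big|\le C\varepsilon R\sqrt{1+(\log M)/d}$.
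2. $\|\Pi_vD(v)\|\le C\varepsilon\sqrt{K\log(2MLB)}$.
3. $\|D(v)\|\le3\varepsilon\sqrt{M/d}$.

By Theorem 3.2, the third bound is tight up to a constant, and the second is tight up to its square-root factor.

### 4.2 The modulus after gradient descent

**Data.** The training set is now any finite set of inputs of norm at most $\sqrt d$, with labels in $\{1,\dots,k\}$. It need not lie in a subspace, and its size is unrestricted. We fix a point $x$ with $\|x\|=\sqrt d$.

**Loss and training.** The entries of $W_2,\dots,W_{K+1}$ are initialized independently from $\mathcal N(0,1/m)$. We run $T$ steps of GD on the average of $\mathcal L(y_\mu,N(x_\mu)/\sqrt m)$ over the examples $(x_\mu,y_\mu)$. The gradient of $\mathcal L(y,\cdot)$ is assumed to be bounded by $L$ and $L$-Lipschitz, as for cross-entropy.

The step size is $\eta m/d$ for $W_1$ and $\eta$ for the other layers. This is the feature learning scaling of Yang and Hu (2021). A constant value of $T\eta$ allows each layer to move by a constant fraction of its initial norm.

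After these steps we allow arbitrary *fine-tuning*, which may change $W_1$ by at most $\rho\sqrt{m/d}$ in norm and every other layer by at most $\rho$.

We assume that $m=\Omega(d)$ and that a smooth $\sigma$ is $C^2$. Limits are taken as $d\to\infty$. Constants may depend on $K,k,\sigma,L$ and on the assumed bounds on $m/d$.

**Theorem 4.2.** *There is a constant $\tau_0>0$ such that the following hold for $0<s\le1$ and $\rho\le s$.*

1. *If $\sigma$ is smooth, then $\varepsilon_x(s)\le Cs\log^C(3/s)$ with probability at least $1-Ce^{-cs^2m}$. Here $C$ also depends on upper bounds for $T$ and $\eta$.*
2. *If $\sigma$ is smooth, $T\eta\le\tau_0$ and $s\to0$, then $\varepsilon_x(s)\to0$ in probability. Here $T$ may grow arbitrarily with $d$.*
3. *If $\sigma$ is ReLU and $T=0$, then $\varepsilon_x(s)\le Cs^{1/3}\sqrt{\log(3/s)}$ with probability at least $1-Ce^{-cs^2m}$.*

The first item recovers the two-layer modulus at every fixed depth, up to logarithms. Next we bound the gradient from below.

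**Theorem 4.3.** *Assume that $\rho\to0$. Assume also that either $\sigma$ is smooth and $T\eta\le\tau_0$, for a small enough constant $\tau_0$, or $\sigma$ is ReLU and $T=0$. Then $\|\nabla F(W_1x)\|\ge c$ with probability $1-o(1)$. If $m=O(d)$, then also $\|\nabla f(x)\|\ge c$ with probability $1-o(1)$.*

Let $i_0$ be the class predicted at $x$. For $i\ne i_0$, define the true distance to the target $i$ and its MALT estimate by

$$r_i=\inf\{\|v\|:N_i(x+v)\ge N_{i_0}(x+v)\},\qquad \hat r_i=\frac{N_{i_0}(x)-N_i(x)}{\|\nabla N_i(x)-\nabla N_{i_0}(x)\|}.$$

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let $R=o(\sqrt d)$. With probability $1-o(1)$:*

1. *If $m=\Theta(d)$, then*
$$\sup_{v\in\mathbb R^d,\ \|v\|\le R}\|\nabla f(x+v)-\nabla f(x)\|=o(\|\nabla f(x)\|).$$
2. *If $m=\Theta(d)$, then $r_i=(1+o(1))\hat r_i$ for every $i$ with $\min(r_i,\hat r_i)\le R/2$. In particular, if $\min_ir_i\le R/2$, the target with the smallest MALT estimate is at distance $(1+o(1))\min_ir_i$.*
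3. *Suppose that the whole procedure is subspace training, $x\in P$, $n=\Omega(d)$ and $\log m=O(d)$. Then, uniformly over $v\in P^\perp$ with $\|v\|\le R$,*
$$f(x+v)=f(x)+\langle\nabla f(x),v\rangle+\phi(\|v\|)+o(R\|\Pi\nabla f(x)\|).$$
*Hence one step along $\Pi\nabla f(x)$ maximizes $f$ on the sphere of radius $R$ in $x+P^\perp$, up to an error of the same order.*

**Remark 4.5 (Assumptions).** Theorems 3.1 and 4.1 place no limit on the length of training. For deep networks, however, we prove that the modulus is small only in the three regimes of Theorem 4.2, and only for fixed depth. For ReLU this covers fine-tuning but not feature learning. Bounds on the weight norms alone cannot suffice: the network $f(x)=\sigma(w_1^\top x)$ can bend within distance $O(1)$.

## 5 Conclusions

Off the data subspace, a trained network with a small modulus is a linear function plus a radial one. At widths proportional to $d$ the radial part is negligible, and the linear targeting rule of MALT is asymptotically exact in the regimes above. At larger widths the radial part can dominate. It then changes the length of the best perturbation, while the gradient remains a nearly optimal direction.

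It would be interesting to control the modulus of deep networks over longer training, and for ReLU in the feature learning regime. We also do not know whether the logarithm in the second item of Theorem 4.1 is necessary.

## A Proofs from Section 3

We freely use Gaussian concentration, Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Throughout, $\Gamma$ is an $m\times n$ standard Gaussian matrix, so that $\Pr(\|\Gamma\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$. The auxiliary lemmas are in Appendix C.

Under subspace training we identify $P^\perp$ with $\mathbb R^n$, write $G=\Gamma/\sqrt d$, and condition on all the other weights. With $z=W_1x$ and $\beta(h)=\nabla F(z+h)-\nabla F(z)$, we have

$$D(v)=G^\top\beta(Gv).$$

### A.1 Proof of Theorem 3.1

The map $\beta$ vanishes at $0$ and is $\Lambda$-Lipschitz with $\Lambda=L/\sqrt m$. Put $A=3(\sqrt m+\sqrt q)$. With probability at least $1-\delta/2$ we have $\|\Gamma\|\le A$. On this event $D$ is $\Lambda A^2/d$-Lipschitz for every $x$, which proves the last assertion.

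Let $\pi$ be the nearest-point projection on the ball of radius $A$ in $\mathbb R^m$. For $0<r\le R$ and $i=1,2$, define

$$\Phi_{r,i}(g_1,g_2)=d^{-1/2}\big\langle\pi g_i,\ \beta(r\,\pi g_1/\sqrt d)\big\rangle.$$

These functions are $2\Lambda RA/d$-Lipschitz. If $\|\Gamma\|\le A$ and $e_1,e_2$ are orthonormal, then $\Phi_{r,i}(\Gamma e_1,\Gamma e_2)=\langle D(re_1),e_i\rangle$.

We compute their means at independent standard Gaussians. By symmetry $\mathbb E\Phi_{r,2}=0$. Without $\pi$, Gaussian integration by parts would give $\mathbb E\Phi_{r,1}=r\kappa(r)$. Inserting $\pi$ changes this mean by at most

$$\frac{2\Lambda R}{d}\,\mathbb E\big[\|g_1\|^2\mathbf 1_{\|g_1\|>3\sqrt m}\big]\le\frac{C\Lambda R}{d}.$$

Apply Lemma C.1 to the $2m$ functions with $r\in\{R/m,2R/m,\dots,R\}$, taking $t^2=\log(4m/\delta)$. Outside a further event of probability $\delta/2$, all $v$ whose norm is one of these radii satisfy

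$$\|D(v)-\kappa(\|v\|)v\|\le C\Lambda RA\sqrt q/d.$$

The function $r\kappa(r)=d^{-1/2}\mathbb E\langle g_1,\beta(rg_1/\sqrt d)\rangle$ is $\Lambda m/d$-Lipschitz. Rounding an arbitrary radius to the grid therefore costs at most $2\Lambda A^2R/(dm)$. This is absorbed in the bound, since $A\le Cm\sqrt q$. Substituting $\Lambda$ and $A$ finishes the proof. ∎

### A.2 Proof of Theorem 3.2

Let $s_i=\sqrt m\,u_i$ and $z_i=w_i^\top x$. The initial value $g_i$ of $z_i$ is standard Gaussian, and $w_i^\top x_1=z_i/\sqrt m$. As long as all $z_i\ge-\sqrt m$, we have $f(x_1)=\frac1m\sum_is_iz_i$, and a GD step adds $\eta(1-f(x_1))s_i$ to $z_i$.

Put $f_0=\frac1m\sum_is_ig_i$. With probability at least $1-Ce^{-cm}$ we have $|f_0|\le0.1$ and $\max_i|g_i|\le\sqrt m-2$. By induction, after $t$ steps,

$$z_i=g_i+\theta_ts_i,\qquad\theta_t=(1-f_0)\big(1-(1-\eta)^t\big),\qquad1-f(x_1)=(1-f_0)(1-\eta)^t.$$

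In particular $\theta:=\theta_T\in[1/2,2]$.

Fix a small constant $c_0$. By DKW, with probability at least $1-Ce^{-cm}$ the following holds for both signs and all intervals $I$: the fraction of neurons with that sign $s_i$ and with $g_i\in I$ is within $c_0$ of $\frac12\Pr(g\in I)$.

We have $\sigma''=\frac12\mathbf 1_{[-2,-1]}$. Put $\nu=\sqrt{1+R^2/d}\in[1,\sqrt2]$. Then

$$\kappa(R)\le\frac{\sqrt m}{4d}\Big(\Pr(\nu g\in[1+\theta,2+\theta])-\Pr(\nu g\in[1-\theta,2-\theta])+4c_0\Big).$$

The two intervals have equal length, and the first is centered farther from $0$. By compactness of the range of $(\theta,\nu)$, the difference of their probabilities is at most a negative constant. Thus $\kappa(R)\le-c\sqrt m/d$ if $c_0$ is small.

Apply Theorem 3.1 with $\delta=e^{-d}$. For $m\ge Cd$ its error is at most half of $R|\kappa(R)|$, which gives the lower bound on $\|D(v)\|$. The bounds on $\|\Pi\nabla f(x)\|$ follow from Eq. (2), since $\frac12\le\|\nabla F\|\le1$.

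For the second item, fix $v$ of norm $R$ and write $Gv=R\xi/\sqrt d$, where $\xi$ is standard Gaussian. With probability at least $1-Ce^{-cm}$, a constant fraction of the neurons have both $z_i\in[-2,-3/2]$ and $\xi_i\in[1/4,1/2]$. Each of them contributes an entry of size at least $R/(8\sqrt{dm})$ to $\beta(Gv)$. Hence $\|\beta(Gv)\|\ge cR/\sqrt d$. Conditionally on $Gv$,

$$\Pi_vD(v)\sim\mathcal N\big(0,\ \|\beta(Gv)\|^2I_{n-1}/d\big),\tag{4}$$

and the claim follows because $n=d-1$. ∎

## B Proofs from Section 4

Any two backward passes, one of them marked by primes, satisfy

$$b_j-b_j'=\sigma'(z_j')\odot(p_j-p_j')+\big(\sigma'(z_j)-\sigma'(z_j')\big)\odot p_j.\tag{5}$$

If the passes use the same weights, then $\|z_j-z_j'\|\le B^{j-1}\|z_1-z_1'\|$, and iterating Eq. (5) proves Eq. (3). Since $\|p_j\|\le B^{K+1-j}$, it also shows that for smooth $\sigma$ the map $\nabla F$ is $\Lambda$-Lipschitz with $\Lambda=KLB^{2K}$.

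### B.1 Proof of Theorem 4.1

With probability at least $1-e^{-M/2}$ we have $\|\Gamma\|\le3\sqrt M$. On this event, $\|Gv\|\le s\sqrt m$ and $\|\beta(Gv)\|\le\varepsilon$ for all $\|v\|\le R$. This proves the third item.

**First item.** Let $\Psi(h)=F(z+h)-F(z)-\langle\nabla F(z),h\rangle$. This function is $\varepsilon$-Lipschitz on the ball of radius $s\sqrt m$. For ReLU, this follows by splitting a segment into finitely many pieces with constant activation pattern.

Let $\pi$ be the projection on this ball, and put

$$\Phi_r(g)=\Psi\big(\pi(rg/\sqrt d)\big),\qquad\phi(r)=\mathbb E\,\Phi_r(g),\qquad g\sim\mathcal N(0,I_m).$$

Each $\Phi_r$ is $\varepsilon R/\sqrt d$-Lipschitz. Apply Lemma C.1 for $r\in\{R/M,\dots,R\}$ with $t^2=d+\log M$. Outside an event of probability $e^{-d}$, this bounds $|\Psi(Gv)-\phi(\|v\|)|$ as required at these radii. Rounding the radius costs at most $\varepsilon(R/M)(\|G\|+\sqrt{m/d})\le4\varepsilon R$.

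**Second item, smooth case.** Let $J=\lceil M\Lambda\rceil$. Consider the points $re$, with $r\in\{R/J,\dots,R\}$ and $e$ in a $1/J$-net of the unit sphere. There are at most $J(3J)^n$ of them. By Eq. (4) and a union bound, outside an event of probability $e^{-d}$ they all satisfy $\|\Pi_vD(v)\|\le C\varepsilon\sqrt{\log 2J}$.

Passing from an arbitrary $v$ to a net point costs at most

$$\frac2J\|G\|\varepsilon+\frac{2R}{J}\Lambda\|G\|^2\le12\varepsilon,$$

because $R\|G\|^2\le3Ms$. Finally, $\log 2J\le CK\log(2MLB)$.

**Second item, ReLU case.** Partition $\mathbb R^m$ according to the activation pattern of $g\mapsto F(z+g/\sqrt d)$. Each region $\mathcal K$ is defined by finitely many linear inequalities. On it, $\beta(g/\sqrt d)$ is a constant vector $\beta_{\mathcal K}$.

A subspace of dimension at most $n$ meets at most $(m+1)^{nK}$ regions. Indeed, once the patterns of the earlier layers are fixed, the next layer thresholds $m$ affine functions of $n$ variables, which give at most $(m+1)^n$ patterns. Hence

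$$\sum_{\mathcal K}\Pr(\Gamma\mathbb R^n\cap\mathcal K\ne\emptyset)\le(m+1)^{nK}.$$

For each region with $\beta_{\mathcal K}\ne0$, apply Lemma C.2 with $b=\beta_{\mathcal K}/\|\beta_{\mathcal K}\|$, $A=3\sqrt M$ and $t^2=CdK\log2M$. The failure probabilities sum to at most $e^{-d}$. Outside these events, $\|\Pi_vD(v)\|\le\varepsilon(\sqrt n+t+1)/\sqrt d$ for all $0<\|v\|\le R$. ∎

### B.2 Proof of Theorem 4.2

We normalize by setting $V_1=\sqrt{d/m}\,W_1$ and $V_j=W_j$ for $j\ge2$. For an input $x'$, set $\bar h_0=x'/\sqrt d$, $\bar z_j=z_j/\sqrt m$ and $\bar h_j=h_j/\sqrt m$. Then $\bar z_j=V_j\bar h_{j-1}$, and all the initial matrices $V_j^0$ have $\mathcal N(0,1/m)$ entries. A GD step becomes

$$V\leftarrow V-\eta\,\operatorname{avg}_\mu\mathcal G_\mu(V),\qquad\mathcal G_\mu(V)=\big(b_j\bar h_{j-1}^\top\big)_{j\le K+1},$$

where the passes use the input $x_\mu$ and the output direction $b_{K+1}=\nabla\mathcal L(y_\mu,\bar z_{K+1})$. The distance between two networks is $\max_j\|V_j-V_j'\|$.

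We work on the event that all $\|V_j^0\|\le C$, which has probability at least $1-Ce^{-cm}$. Within distance $1$ of $V^0$ we have $\|\mathcal G_\mu\|_F\le C$. So, for small $\tau_0$, any run of GD or SGD with total step size at most $\tau_0$ stays within $C\tau_0$ of $V^0$.

Suppose that the final network is within distance $s$ of a reference network with bounded norms. Compare both gradients in the definition of $\varepsilon_x(s)$ with the reference pass at $x$. Lemma C.3, in whose notation we write the result, gives

$$\varepsilon_x(s)\le Cs+C\sum_j\|p_j\|_{(s_j)},\tag{6}$$

where $p_j$ and $s_j$ belong to the reference pass. It therefore suffices to show that no small set of neurons carries much of the norm of $p_j$.

#### The third item

Take the initial network as the reference. Lemma C.5 gives $s_j\le Cs^{1/3}$, and then $\|p_j\|_{(s_j)}\le Cs^{1/3}\sqrt{\log(3/s)}$. Here we may assume $s^2m\ge1$, since otherwise the probability bound is vacuous.

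#### The first item

For $\nu\ge1$ let $\psi_\nu(t)=t\log^\nu(e^\nu+1/t)$. This function is increasing and concave, and $\psi_\nu(t)\ge t$. Also $\psi_\nu\circ\psi_{\nu'}\le\psi_{\nu+\nu'}$.

Write $X\preceq Y$ if $X\le\psi_\nu(Y)$ for a constant $\nu$. This relation is transitive. It absorbs constant factors and sums of boundedly many terms.

For a nonempty $S\subseteq[m]$, delete the neurons indexed by $S$ from every hidden layer. Train the remaining network from the same initial weights, with the same scalings. We mark its normalized vectors by tildes and pad them with zeros on $S$. Let $\Delta_j$ and $\tilde\Delta_j$ be the accumulated updates in the two runs. Since $T$ and $\eta$ are bounded, all normalized weights and vectors in both runs have norm at most $C$.

The run with deletion is independent of the deleted rows and columns. Conditionally on it, the restrictions

$$(V_j^0\tilde h_{j-1})_S\qquad\text{and}\qquad(V_{j+1}^{0\top}\tilde b_{j+1})_S,\qquad1\le j\le K,\tag{7}$$

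have independent centered Gaussian entries, with variances $\|\tilde h_{j-1}\|^2/m$ and $\|\tilde b_{j+1}\|^2/m$ respectively.

Let $s_S$ and $\gamma$ be as in Lemma C.4. For an input $x'$, let $Z(x')$ be the least $Z\ge m^{-1/2}$ with the following property: each vector in Eq. (7) has norm at most $\gamma(s_S)+Z$ times $\|\tilde h_{j-1}\|$ or $\|\tilde b_{j+1}\|$, respectively. We require this for all $S$, all layers, all times up to $T$, and the $k$ coordinate output directions. Other output directions follow by linearity.

Lemma C.4 gives $\mathbb E\exp(mZ(x')^2/4)\le C$. By Jensen's inequality, the same holds for $\bar Z=\operatorname{avg}_\mu Z(x_\mu)$. Put $\zeta(x',S)=s_S+Z(x')+\bar Z$. The norms of the vectors in Eq. (7) are then $\preceq\zeta(x',S)$.

We prove by induction on time, simultaneously for all $S$, that

$$\|\Delta_j-\tilde\Delta_j\|\preceq s_S+\bar Z.\tag{8}$$

This is trivial at time $0$. Assume it at the current time, and consider an input $x'$. In the forward pass,

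$$\bar z_j-\tilde z_j=V_j(\bar h_{j-1}-\tilde h_{j-1})+(\Delta_j-\tilde\Delta_j)\tilde h_{j-1}+(V_j^0\tilde h_{j-1})_S,$$

where the last term is absent for $j=K+1$. Moreover $\|\bar h_j-\tilde h_j\|\le\|\bar z_j-\tilde z_j\|+s_S$. So all forward differences are $\preceq\zeta(x',S)$.

In the backward pass we descend through the layers, starting from a common output direction. We have

$$p_j-\tilde p_j=V_{j+1}^\top(b_{j+1}-\tilde b_{j+1})+(\Delta_{j+1}-\tilde\Delta_{j+1})^\top\tilde b_{j+1}+(V_{j+1}^{0\top}\tilde b_{j+1})_S.$$

If $\|b_{j+1}-\tilde b_{j+1}\|\preceq\zeta(x',S)$ for all $S$, then the same holds for $\|p_j-\tilde p_j\|$. Since $\tilde p_j$ vanishes on $S$, we obtain $\|(p_j)_S\|\preceq\zeta(x',S)$ for all $S$. Equivalently, using $Z\ge m^{-1/2}$ to absorb rounding,

$$\|p_j\|_{(t)}\preceq t+Z(x')+\bar Z\qquad\text{for all }t>0.\tag{9}$$

Eq. (5), together with Eq. (9) at $t=\|\bar z_j-\tilde z_j\|$, now gives $\|b_j-\tilde b_j\|\preceq\zeta(x',S)$. This continues the descent.

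The loss gradient is Lipschitz, so the two updates produced by the example $x_\mu$ differ by $\preceq\zeta(x_\mu,S)$. Averaging over $\mu$ and using the concavity of $\psi_\nu$ proves Eq. (8) at the next time.

Thus Eq. (9) holds at time $T$ for $x'=x$. With probability at least $1-Ce^{-cs^2m}$ we have $Z(x)+\bar Z\le s$. Eq. (6), with the network after $T$ steps as the reference, proves the first item.

#### The second item

By passing to subsequences, we may assume that either $T$ is bounded or $\eta\to0$. The former case follows from the first item, after increasing $s$ to at least $m^{-1/4}$. So assume $\eta\to0$.

Put $\tau=T\eta$, fix an integer $J$, and let $\bar\eta=\tau/J$. Draw independent uniform examples $\mu_0,\dots,\mu_{J-1}$, and define a reference run by

$$U^0=V^0,\qquad U^{t+1}=U^t-\bar\eta\,\mathcal G_{\mu_t}(U^t).$$

Pass $t<J$ is the pass that computes this update. Pass $J$ evaluates $U^J$ at $x$ with output direction $a$. We denote the input and output direction of pass $t$ by $x^t$ and $a^t$.

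**Claim.** *There are constants $C,c$, independent of $J$, such that for every fixed $\lambda\ge1$, with probability $1-o(1)$, all the reference passes satisfy*

$$\|p_j\|_{(s')}\le\lambda s'+Ce^{-c\lambda^2}\qquad\text{for all }s'>0.\tag{10}$$

We use the Master Theorem (Yang, 2020, Theorem E.5; Yang and Hu, 2021, Theorem 7.4), in the following form.

> Consider a fixed finite computation that starts from independent $m\times m$ matrices with i.i.d. $\mathcal N(0,1/m)$ entries, independent standard Gaussian vectors, and convergent scalars. It may multiply vectors by these matrices or their transposes, apply pseudo-Lipschitz maps coordinatewise to earlier vectors and scalars, and form scalars by averaging such maps over the coordinates. Then, as $m\to\infty$, every such average converges almost surely to the expectation of the same map at certain limit variables.
>
> Coordinatewise maps act directly on the limit variables. The limit variable of $Wh$ is $\xi+\sum_b\mathsf b\,\mathbb E[\partial\mathsf h/\partial\omega_b]$. Here $\mathsf h,\mathsf b$ are the limit variables of $h,b$, and the *Gaussian part* $\xi$ is centered Gaussian with variance $\mathbb E\mathsf h^2$. The sum runs over the earlier products $W^\top b$, whose Gaussian parts are $\omega_b$. The same rule holds with $W$ and $W^\top$ exchanged.

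*Proof of the claim.* The sampled examples are independent of the initialization, so it suffices to treat an arbitrary deterministic choice of them for each $d$. Pass to a subsequence on which their labels are constant, and on which $\bar\eta$ and the matrix $(\langle x^t,x^u\rangle/d)_{t,u}$ converge.

The vectors $W_1^0x^t$ can be represented as combinations of $J+1$ standard Gaussian vectors, with coefficients given by the square root of that matrix. The rows of $\sqrt m\,W_{K+1}^0$ are further standard Gaussian vectors. After expanding the rank-one updates, the reference run is a computation of the required kind.

Let $\mathsf z,\mathsf h,\mathsf p,\mathsf b$ be the limit variables of $z,h,\sqrt m\,p,\sqrt m\,b$. Then $\mathsf h=\sigma(\mathsf z)$, $\mathsf b=\sigma'(\mathsf z)\mathsf p$, and

$$\mathsf z_j^t=\xi_j^t+\sum_{u<t}\mathsf R_j^{tu}\,\mathsf b_j^u,\qquad\mathsf p_j^t=\omega_j^t+\sum_{u\le t}\mathsf S_j^{tu}\,\mathsf h_j^u,\tag{11}$$

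where the $\xi_j^t$ and $\omega_j^t$ are centered Gaussians, and

$$\mathsf R_j^{tu}=\mathbb E\frac{\partial\mathsf h_{j-1}^t}{\partial\omega_{j-1}^u}-\bar\eta\,\mathbb E[\mathsf h_{j-1}^t\mathsf h_{j-1}^u],\qquad
\mathsf S_j^{tu}=\mathbb E\frac{\partial\mathsf b_{j+1}^t}{\partial\xi_{j+1}^u}-\bar\eta\,\mathbf 1_{u<t}\,\mathbb E[\mathsf b_{j+1}^t\mathsf b_{j+1}^u].$$

At the boundary layers, $\mathsf R_1^{tu}=-\bar\eta\langle x^t,x^u\rangle/d$ and $\mathsf S_K^{tu}=-\bar\eta\,\mathbf 1_{u<t}\langle a^t,a^u\rangle$. All scalars here stand for their limits.

The norm bounds on the run do not depend on $J$. Hence there is a constant $C_0\ge2$, independent of $J$, that bounds all the inner products multiplying $\bar\eta$ above and the sub-Gaussian norms $\|\xi_j^t\|_{\rm sg}$ and $\|\omega_j^t\|_{\rm sg}$.

Put $\alpha_j=3^jC_0$ and $\beta_j=(11LC_0)^{K-j}$. We show that for small $\tau_0$,

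$$|\mathsf R_j^{tu}|\le\alpha_j\bar\eta,\qquad\sum_u|\mathsf S_j^{tu}|\le\beta_j,\qquad\|\mathsf h_j^t\|_{\rm sg}\le3C_0,\qquad\|\mathsf p_j^t\|_{\rm sg}\le4C_0\beta_j.$$

We argue by induction in the order of computation. The first two bounds hold for $\mathsf R_1$ and $\mathsf S_K$ if $C_0\tau_0\le1$. The last two follow from Eq. (11) and the preceding bounds if $4\alpha_j\beta_j\tau_0\le1$. It remains to bound the derivatives.

Drop the layer index, and put

$$Y_t=\exp\Big(\alpha\bar\eta\sum_{u<t}(L|\mathsf p^u|+\beta)\Big).$$

By Jensen's inequality, $\mathbb EY_t^2\le\max_{u<t}\mathbb E\exp(2\alpha\tau_0(L|\mathsf p^u|+\beta))\le4$ for small $\tau_0$. Any derivative $\partial$ with respect to a Gaussian part satisfies

$$|\partial\mathsf b^u|\le L|\mathsf p^u|\,|\partial\mathsf z^u|+|\partial\omega^u|+\sum_{w\le u}|\mathsf S^{uw}|\,|\partial\mathsf z^w|.$$

Insert this into the derivative of Eq. (11). The discrete Grönwall inequality gives

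$$\Big|\frac{\partial\mathsf z^t}{\partial\omega^u}\Big|\le\alpha\bar\eta Y_t,\qquad\sum_u\Big|\frac{\partial\mathsf z^t}{\partial\xi^u}\Big|\le Y_t,\qquad\sum_u\Big|\frac{\partial\mathsf b^t}{\partial\xi^u}\Big|\le(L|\mathsf p^t|+\beta)Y_t.$$

Taking expectations and using Cauchy–Schwarz,

$$|\mathsf R_{j+1}^{tu}|\le(2\alpha_j+C_0)\bar\eta\le\alpha_{j+1}\bar\eta,\qquad\sum_u|\mathsf S_{j-1}^{tu}|\le10LC_0\beta_j+C_0\tau_0\le\beta_{j-1}.$$

This closes the induction.

Finally, clipping the entries of a vector $p$ at $\pm\lambda/\sqrt m$ gives

$$\|p\|_{(s')}\le\lambda s'+\Big(\frac1m\sum_i\big(\sqrt m\,|p_i|-\lambda\big)_+^2\Big)^{1/2}.$$

By the Master Theorem and the sub-Gaussian bound, the last term converges to a limit of at most $Ce^{-c\lambda^2}$. This proves the claim.

**Comparison with GD.** Let $V(\theta)$, for $0\le\theta\le\tau$, interpolate the GD iterates linearly, with iterate $t$ placed at $\theta=t\eta$. Let $V^-(\theta)$ be the last iterate up to time $\theta$, and let $I_u=[u\bar\eta,(u+1)\bar\eta]$. Then

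$$V(t\bar\eta)-U^t=\Xi_t-\sum_{u<t}\int_{I_u}\big[\mathcal G_{\mu_u}(V^-(\theta))-\mathcal G_{\mu_u}(U^u)\big]\,d\theta,$$

where

$$\Xi_t=\sum_{u<t}\int_{I_u}\big(\mathcal G_{\mu_u}-\operatorname{avg}_\mu\mathcal G_\mu\big)(V^-(\theta))\,d\theta.$$

Given the initialization, $\Xi_t$ is a sum of independent centered terms of Frobenius norm at most $C/J$. Doob's inequality gives $\mathbb E\max_t\|\Xi_t\|_F^2\le C/J$.

Let $E_t$ be the distance between $V(t\bar\eta)$ and $U^t$. By Lemma C.3 and Eq. (10), the integrand in square brackets has norm at most $C\lambda(E_u+\bar\eta+\eta)+Ce^{-c\lambda^2}$. Grönwall's inequality yields

$$E_J\le Ce^{C\lambda}\Big(\max_t\|\Xi_t\|_F+\frac1J+\eta+e^{-c\lambda^2}\Big).$$

Given a small $\epsilon>0$, choose first $\lambda$ and then $J$ large. For all large $d$, we get $E_J\le\epsilon$ with probability at least $1-\epsilon$. Eventually $\rho\le s\le\epsilon$, so the final network is within $2\epsilon$ of $U^J$.

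Apply Eq. (6) at scale $2\epsilon$ with $U^J$ as the reference, and apply Eq. (10) again with $\lambda=\epsilon^{-1/2}$. We obtain $\varepsilon_x(s)\le C\sqrt\epsilon$ with probability at least $1-\epsilon-o(1)$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

### B.3 Proof of Theorem 4.3

At initialization, Lemma C.5 with $s=m^{-1/4}$ gives $\|b_1\|\ge c$ with probability $1-o(1)$. Conditionally on $z_1$ and the later layers, the component of $W_1^\top b_1$ orthogonal to $x$ is $\mathcal N(0,\|b_1\|^2I_{d-1}/d)$. So initially we also have $\|\nabla f(x)\|\ge c$.

In the smooth case the final network is within $C\tau_0+o(1)$ of the initial one. By Lemmas C.3 and C.5, the vector $b_1$ changes by at most $C\tau_0\sqrt{\log(3/\tau_0)}+o(1)$. In the ReLU case the same lemmas show that it changes by $o(1)$.

If $m=O(d)$, then $\|W_1\|\le C$, and the change of $W_1^\top b_1$ obeys the same bounds. Taking $\tau_0$ small finishes the proof. ∎

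### B.4 Proof of Corollary 4.4

The modulus is increasing in $s$, so we may always enlarge $s$ to at least $\max(\rho,m^{-1/4})$. Theorem 4.2 then gives $\varepsilon_x(s)=o(1)$ for every $s=o(1)$.

If $m=\Theta(d)$, then $\|W_1\|\le C$. Hence, for all $\|v\|\le R$,

$$\|\nabla f(x+v)-\nabla f(x)\|\le C\varepsilon_x(CR/\sqrt m)=o(1).$$

Together with Theorem 4.3, this proves the first item.

The first item holds simultaneously for the finitely many normalized differences of logits. For $f=(N_i-N_{i_0})/\sqrt2$, integration along segments gives some $\alpha=o(1)$ such that

$$|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le\alpha\|v\|\,\|\nabla f(x)\|\qquad\text{for }\|v\|\le R.$$

Thus $r_i\ge\min(R,\hat r_i/(1+\alpha))$. A gradient step of length $\hat r_i/(1-\alpha)$ reaches $f\ge0$, provided that this length is at most $R$. These two facts prove the second item.

The third item follows from the first item of Theorem 4.1, since Eq. (2) and Theorem 4.3 give $\|\Pi\nabla f(x)\|\ge c$. ∎

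## C Additional Lemmas

**Lemma C.1.** *Let $\Phi:\mathbb R^m\times\mathbb R^m\to\mathbb R$ be $1$-Lipschitz, and let $\mathbb E\Phi$ be its standard Gaussian mean. With probability at least $1-e^{-t^2}$,*

$$|\Phi(\Gamma e_1,\Gamma e_2)-\mathbb E\Phi|\le C(\sqrt n+t)$$

*for all orthonormal $e_1,e_2\in\mathbb R^n$. If $\Phi$ ignores its second argument, the bound holds for all unit vectors $e_1$.*

*Proof.* By appending columns to $\Gamma$ we may assume $n\ge5$.

First replace $e_1$ by another unit vector $u\perp e_2$. The unit vector $e$ parallel to $e_1-u$ is orthogonal to both $e_1+u$ and $e_2$. Given $\Gamma(e_1+u)$ and $\Gamma e_2$, the increment of $\Phi$ is an odd, $\|e_1-u\|$-Lipschitz function of $\Gamma e$. Its sub-Gaussian norm is therefore at most $C\|e_1-u\|$. The same applies when only $e_2$ is replaced.

Now take two orthonormal pairs, and put $\theta=\|e_1-e_1'\|+\|e_2-e_2'\|$ and $\alpha=\langle e_1,e_2'\rangle$. Note that $|\alpha|\le\theta$. Choose a unit vector $w$ orthogonal to all four vectors. Let $u_1$ and $u_2$ be the normalizations of

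$$e_1+\sqrt{|\alpha|}\,w\qquad\text{and}\qquad e_2'-\operatorname{sign}(\alpha)\sqrt{|\alpha|}\,w.$$

Every pair in the path

$$(e_1,e_2)\to(u_1,e_2)\to(u_1,u_2)\to(e_1',u_2)\to(e_1',e_2')$$

is orthonormal, and each move changes one vector by at most $C\sqrt\theta$.

So the process has sub-Gaussian increments in the metric $\sqrt\theta$. This metric has diameter at most $2$, and its covering numbers at radius $\epsilon$ are at most $(C/\epsilon)^{4n}$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of the process by $C(\sqrt n+t)$. Gaussian concentration at one pair finishes the proof. ∎

**Lemma C.2.** *Let $\mathcal K\subseteq\mathbb R^m$ be defined by finitely many strict or weak linear inequalities. Let $b\in\mathbb R^m$ be a unit vector, $A\ge3\sqrt n$ and $t\ge0$. Consider the event that $\|\Gamma\|\le A$ and that some $v\ne0$ satisfies*

$$\Gamma v\in\mathcal K\qquad\text{and}\qquad\|\Pi_v\Gamma^\top b\|>\sqrt n+t+1.$$

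*Its probability is at most $(CA)^{2n+3}e^{-t^2/2}\Pr(\Gamma\mathbb R^n\cap\mathcal K\ne\emptyset)$.*

*Proof.* Write $\Gamma=\Gamma_0+b\xi^\top$, where $\xi=\Gamma^\top b$ is independent of $\Gamma_0$, and condition on $\Gamma_0$. Cover $\mathbb R^n\setminus\{0\}$ by at most $(CA^2)^n$ cones of the form

$$\{\lambda(e+w):\lambda>0,\ w\perp e,\ \|w\|\le A^{-2}\},\qquad\|e\|=1.$$

Fix one cone and write $\xi=\xi_1e+\xi'$ with $\xi'\perp e$. The set

$$Q=\{(y,w):w\perp e,\ \|w\|\le A^{-2},\ \lambda(\Gamma_0(e+w)+yb)\in\mathcal K\text{ for some }\lambda>0\}$$

is convex, because the cone generated by $\mathcal K$ is convex.

If the event occurs with $v$ in our cone, then $\sqrt n+t<\|\xi'\|\le A$. Moreover $\xi_1=y-\langle w,\xi'\rangle$ for some $(y,w)\in Q$ with $|y|\le A+1$.

Divide $[-A-1,A+1]$ into at most $CA^2$ intervals of length at most $1/A$. Let $Q'$ be the part of $Q$ with $y$ in one of them, and assume that it is nonempty. The set

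$$I(\xi')=\{y-\langle w,\xi'\rangle:(y,w)\in Q'\}$$

is an interval. For all $\|\xi'\|\le A$ it lies in one fixed interval of length $3/A$ inside $[-A-2,A+2]$. There the Gaussian density varies by at most a constant factor.

The length $|I(\xi')|$ is a supremum of absolute values of affine functions $l(\xi')=l_0+\langle l_1,\xi'\rangle$. For each of them, the event $\{\|\xi'\|\le A,\ |\langle l_1,\xi'\rangle|\ge\|l_1\|\}$ has probability at least $0.317-1/9>1/5$. By the symmetry $\xi'\mapsto-\xi'$,

$$\mathbb E\big[|l(\xi')|\mathbf 1_{\|\xi'\|\le A}\big]\ge\tfrac15\max(|l_0|,\|l_1\|)\ge\frac1{10A}\sup_{\|u\|\le A}|l(u)|.$$

It follows that $\sup_{\|u\|\le A}|I(u)|\le10A\,\mathbb E[|I(\xi')|\mathbf 1_{\|\xi'\|\le A}]$. Since $\Pr(\|\xi'\|>\sqrt n+t)\le e^{-t^2/2}$, integrating over $\xi_1$ gives

$$\Pr\big(\xi_1\in I(\xi'),\ \sqrt n+t<\|\xi'\|\le A\big)\le CAe^{-t^2/2}\Pr\big(\xi_1\in I(\xi')\big).$$

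The event on the right implies that $\Gamma\mathbb R^n$ meets $\mathcal K$. Sum over the intervals and the cones, and average over $\Gamma_0$. ∎

For $p\in\mathbb R^m$ define

$$\|p\|_{(s)}=\sup\{\|w\odot p\|:\|w\|_\infty\le1,\ \|w\|\le s\sqrt m\}.$$

This is at most the norm of the $\min(m,\lceil s^2m\rceil)$ entries of $p$ that are largest in absolute value. Also $\|p\|_{(Cs)}\le C\|p\|_{(s)}$ for $C\ge1$.

**Lemma C.3.** *Consider passes through two networks with $\|W_j\|,\|W_j'\|\le B$ and $\|W_j-W_j'\|\le s$ for $j\ge2$. Suppose that $\|z_1\|\le B\sqrt m$, $\|z_1-z_1'\|\le s\sqrt m$, $\|b_{K+1}\|\le B$ and $\|b_{K+1}-b_{K+1}'\|\le s$. Then, with $C=C(B,K,L)$,*

$$\max_j\|z_j-z_j'\|\le Cs\sqrt m,\qquad\max_j\|b_j-b_j'\|\le Cs+C\sum_{j=1}^K\|p_j\|_{(s_j)}.$$

*Here $s_j=s$ for smooth $\sigma$. For ReLU, $s_j^2$ is $s^{2/3}$ plus the fraction of entries of $z_j$ in $[-s^{2/3},s^{2/3}]$.*

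*Proof.* The first bound follows by induction from

$$z_{j+1}-z_{j+1}'=(W_{j+1}-W_{j+1}')h_j+W_{j+1}'(h_j-h_j').$$

In the same way, $\|p_j-p_j'\|\le Cs+B\|b_{j+1}-b_{j+1}'\|$. By Eq. (5), it remains to show that $w=\sigma'(z_j)-\sigma'(z_j')$ satisfies $\|w\|_\infty\le2$ and $\|w\|\le Cs_j\sqrt m$.

For smooth $\sigma$ this is immediate. For ReLU, an entry of $z_j$ outside $[-s^{2/3},s^{2/3}]$ changes its activation only if it moves by at least $s^{2/3}$. There are at most $Cs^2m/s^{4/3}=Cs^{2/3}m$ such entries. ∎

**Lemma C.4.** *Let $s_S=\sqrt{|S|/m}$ and $\gamma(s)=3s\sqrt{\log(e/s^2)}$. For each nonempty $S\subseteq[m]$, let $g^S$ be a standard Gaussian vector in $\mathbb R^S$, with arbitrary dependence between different sets. With probability at least $1-e^{-mt^2/2}$, we have $\|g^S\|/\sqrt m\le\gamma(s_S)+t$ for all $S$.*

*Proof.* For $|S|=i$, Gaussian concentration bounds the failure probability by $(em/i)^{-2i}e^{-mt^2/2}$. There are at most $(em/i)^i$ such sets, and $\sum_{i=1}^m(em/i)^{-i}\le1$. ∎

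**Lemma C.5.** *Consider the initialization of Section 4.2, and let $\|x\|=\sqrt d$ and $0<s\le1$. With probability at least $1-Ce^{-cs^2m}$, the following hold for all $j\le K$:*

1. *For every $t>0$, the fraction of entries of $z_j$ in $[-t,t]$ is at most $Ct+s$.*
2. *For every nonempty $S\subseteq[m]$, $\|(p_j)_S\|\le C(\gamma(s_S)+s)$.*
3. *$\|b_j\|\ge c$.*

*Proof.* Given the earlier layers, $z_j\sim\mathcal N(0,\nu_j^2I)$, where $\nu_1=1$ and $\nu_{j+1}=\|h_j\|/\sqrt m$. The functions $\nu\mapsto\mathbb E\min(\sigma(\nu g)^2,1)$ and $\nu\mapsto\mathbb E\sigma'(\nu g)^2$ are continuous and positive on $(0,\infty)$. By Hoeffding's inequality and the norm bounds on the weights, induction gives $c\le\nu_j\le C$ and $\|\sigma'(z_j)\|^2\ge cm$. DKW now proves the first item. Lemma C.4 gives $\|(h_j)_S\|/\|h_j\|\le C(\gamma(s_S)+s)$ for all $S$.

Condition on $z_{j+1}$ and on all the layers except $W_{j+1}$. This fixes $z_j$, $h_j$ and $b_{j+1}$, and leaves $W_{j+1}$ Gaussian on $h_j^\perp$. Hence

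$$p_j=\alpha\frac{h_j}{\|h_j\|}+\frac{\|b_{j+1}\|}{\sqrt m}\,g^\perp,$$

where $\alpha$ is fixed by the conditioning and $g^\perp$ is the projection of a standard Gaussian vector $g$ on $h_j^\perp$.

On the events $\|p_j\|,\|b_{j+1}\|\le C$ and $\|g\|\le2\sqrt m$, the vector $p_j$ is a combination of $h_j/\|h_j\|$ and $g/\sqrt m$ with bounded coefficients. Lemma C.4 then proves the second item.

Finally, $\|b_j\|=\|\sigma'(z_j)\odot p_j\|$ is a $\|b_{j+1}\|/\sqrt m$-Lipschitz function of $g$. Its conditional second moment is at least $\|b_{j+1}\|^2(\|\sigma'(z_j)\|^2-1)/m$. Gaussian concentration gives $\|b_j\|\ge c\|b_{j+1}\|$ with probability at least $1-Ce^{-cm}$. Since $\|b_{K+1}\|=1$, the third item follows. ∎
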